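\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\av}{av}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Spontaneous Synchronization on Random Geometric Graphs Is Not Robust Below Dimension $\log(1/p)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kuramoto model on the random geometric graph $G(n,p,d)$ on the sphere $\Sd$ is known to synchronize globally, with high probability, when $p$ is below a small constant, $np\ge C\log n$ and $d\ge C\log(1/p)$. The proofs compare the graph with an expander, and so they tolerate small changes of the network. We show that $\log(1/p)$ is the right order of the dimension for every guarantee that tolerates deleting a small fixed fraction of the edges at each node.

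Let $d\ge3$ and $np\ge C\log n$. If $d=o(\log(1/p))$, then with high probability one can create a spurious local minimum by deleting a vanishing fraction of the edges at each node, without changing the connected components. If $d\le(1-\eta)\log(1/p)/\log(np)$ for a fixed $\eta>0$, deleting a matching suffices. In this second regime the unmodified graph also has a spurious local minimum once the sine is replaced by an explicit analytic coupling function at vanishing uniform distance from it. We do not decide whether the unmodified graph synchronizes for the exact sine coupling.
\end{abstract}

\section{Introduction}
Populations of weakly coupled oscillators often settle on a common rhythm without any external signal. The standard model for this behaviour is due to Kuramoto \cite{kuramoto}. For identical oscillators on a graph $G$ with vertex set $[n]$, the phases evolve, in a rotating frame, according to
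\begin{equation*}
\frac{d\theta_i}{dt}=-\sum_{j:\,ij\in G}\sin(\theta_i-\theta_j).
\end{equation*}
This is the gradient flow of the first of the two energies
\begin{equation*}
E_G(\theta):=\sum_{ij\in G}\bigl(1-\cos(\theta_i-\theta_j)\bigr),\qquad
E_G^{\Phi}(\theta):=\sum_{ij\in G}\Phi(\theta_i-\theta_j),
\end{equation*}
where the sums run over the edges. In the second, $\Phi$ is an even $2\pi$-periodic potential, and the coupling function $\Phi'$ takes the place of the sine. A graph is \emph{globally synchronizing} if all phases agree at every local minimum of $E_G$.

Neither the network nor the coupling function of a physical system is known exactly. It is therefore natural to ask whether a guarantee of synchronization survives small errors in either one.

\subsection{Kuramoto Model on random geometric graphs}
Good expanders are globally synchronizing \cite{KST,ABKSST}, and the random graph process is globally synchronizing from the moment it is connected \cite{JMS}. Random cubic graphs, on the other hand, are not \cite{CGM}.

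Abdalla, Bandeira and Invernizzi \cite{ABI} began the rigorous study of the geometric model $G(n,p,d)$, in which $n$ uniform points of $\Sd$ are joined when they are close, each pair with probability $p$. They obtained global synchronization for $np=\Omega(\log^2n)$ and $d=\tilde\Omega(n^2p^2)$, and also for $np=\Omega(\log^{10}n)$ and $d=\Omega(\log^3n)$. They suggested that connectivity may be the only obstruction, and asked what happens in lower dimension. Fernandez and Zhu \cite{FZ} recently weakened the hypotheses to $np\ge C\log n$ and $d\ge C\log(1/p)$, for $p$ below a small constant.

Less is known in the other direction. On the circle, $d=2$, De Vita, Fern\'andez Bonder and Groisman \cite{DFG} constructed stable twisted states. For $d\ge3$ the sphere is simply connected and this obstruction disappears. In fact De Vita, Groisman and Huang \cite{DGH} proved, in a range of connection radii on $\mathbb{S}^2$, that initial conditions converging to a smooth profile do synchronize. McRae \cite[Section 3.4.5]{McRae} observed that criteria based on the condition number of the Laplacian are unlikely to apply to sparse graphs in small dimension. The failure of one criterion, however, does not produce a spurious minimum on the graph or on any graph near it.

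Our main result produces such minima, uniformly in the dimension.

\begin{theorem}(Simplified Statement of the Main Result)\label{thm:simple}
There are absolute constants $c,C>0$ with the following property. Let $G\sim G(n,p,d)$, where $d\ge3$, $p\le c$ and $np\ge C\log n$. Each of the following holds with high probability.
\begin{enumerate}
\item If $d=o(\log(1/p))$, one can delete $o(np)$ edges at each vertex so that the connected components are unchanged and the Kuramoto energy has a local minimum of positive energy.
\item Fix $\eta\in(0,1)$. If $d-1\le(1-\eta)\log(1/p)/\log(np)$, the deleted edges can be taken to form a matching. Moreover, there is a non-random analytic potential $\Phi$, with $\Phi'>0$ on $(0,\pi)$ and $\|\Phi'-\sin\|_\infty\le(np)^{-\eta/3}$, such that $E_G^\Phi$ has a local minimum that is not global.
\item If $d\ge C\log(1/p)$, every graph obtained by adding or deleting at most $cnp$ edges at each vertex is globally synchronizing. The same holds for the potential of part 2.
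\end{enumerate}
\end{theorem}

Fix a small $\varepsilon>0$, and consider the property of being globally synchronizing after any deletion of at most $\varepsilon np$ edges per vertex. By the detailed statements in Sections \ref{sec:vortex} and \ref{sec:robust}, under the hypotheses above this property holds for $d\ge C\log(1/p)$ and fails for $d\le c\log(1/p)/\log(1/\varepsilon)$. Its threshold is thus of order $\log(1/p)$. Part 3 is a short consequence of the spectral bound of \cite{FZ}. Our contribution is the lower bound.

Part 2 covers $d\le c'\log n/\log\log n$ when $np$ is polylogarithmic, with $c'$ depending on the exponent. In fixed dimension it covers $np\le n^{a}$ for any $a<1/d$. Deleting a matching changes the adjacency matrix by at most $1$ in operator norm, and the Laplacian by at most $2$, while both matrices have norm of order $np$. A proof of synchronization in this range would have to detect changes this small.

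The construction starts from the \emph{vortex}, the state that gives the point $y$ the phase $\arg(y_1+\ii y_2)$. If $r$ is the connection radius, its energy per edge is $O(r^2\log(1/r))$. We show that it cannot be deformed to a constant unless a fraction $\Omega(r/\log(1/r))$ of the edges pass through phase difference $\pi$. The second quantity is much larger than the first, so a tiny loss of energy at each passage is enough to trap the system.

We stress what is not proved. We do not show that $G(n,p,d)$ itself has a spurious minimum for the exact sine coupling. The deleted edges depend on the sample, and the perturbation of the sine is small uniformly but not in $C^1$. For matchings and for coupling functions, a factor of order $\log(np)$ remains between parts 2 and 3.

\subsection*{Notation}
Graphs are simple, have vertex set $[n]$, and are identified with their edge sets. We write $\mu$ for the uniform probability measure on $\Sd$ and $\dist$ for geodesic distance. The all-ones and identity matrices are $J_n$ and $I_n$, the Laplacian of $H$ is $L_H$, and $\|\cdot\|$ is the operator norm. The parameters $p,d,\varepsilon$ may depend on $n$. Constants $c,C$, and those implicit in $O(\cdot)$, are absolute. With high probability means with probability tending to one as $n\to\infty$.

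\section{Preliminaries on Spurious Minima}

This section is deterministic. Our notion of spurious minimum ignores the trivial minima of disconnected graphs.

\begin{definition}
A spurious minimum of $E_G$ or $E_G^\Phi$ is a local minimum that is not a global minimum.
\end{definition}

For the energies in this section, this means a local minimum of positive energy. Local minima of analytic functions are Lyapunov stable for the gradient flow \cite{AK}. For an analytic potential, a spurious minimum therefore gives an open set of initial conditions that never synchronize.

Call an edge $ij$ \emph{antipodal} for $\theta\in\mathbb{R}^n$ if $\theta_i-\theta_j\equiv\pi \pmod{2\pi}$.

\begin{definition}
The unwinding number of $\theta\in\mathbb{R}^n$ on a graph $K$ is
\begin{equation*}
\nu_K(\theta):=\min_{x\in\{\pm1\}^n}\#\Bigl\{ij\in K:\ x_ix_j\cos\frac{\theta_i-\theta_j}{2}\le0\Bigr\}.
\end{equation*}
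\end{definition}

Without antipodal edges, this is the frustration index \cite{Harary} of the signs of $\cos((\theta_i-\theta_j)/2)$. It is nondecreasing in $K$. It does not change if we add $2\pi$ to one phase, or a constant to all phases of a component. A large unwinding number keeps a state away from synchrony.

\begin{lemma}\label{lem:half}
Let $H$ have maximum degree at most $\Delta$, and let $S$ be the set of vertices whose phases lie outside a given open half-circle. Then
\begin{equation*}
\nu_H(\theta)^2\le\tfrac12\Delta|S|\,E_H(\theta).
\end{equation*}
In particular, $\nu_H(\theta)>0$ implies $E_H(\theta)>0$.
\end{lemma}

\begin{proof}
We may take the half-circle to be $(-\pi/2,\pi/2)$. Draw $\psi$ uniformly from $[\pi/2,3\pi/2]$, represent all phases in $(\psi-2\pi,\psi]$, and take $x_i=1$ for all $i$. A non-antipodal edge is counted only if $\psi$ lies on the shorter arc between its two phases. So an edge whose phases are at circular distance $t\le\pi$ is counted with probability at most $t/\pi\le\sqrt{(1-\cos t)/2}$, and it is never counted if it does not meet $S$. At most $\Delta|S|$ edges meet $S$, and Cauchy--Schwarz finishes the proof.
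\end{proof}

A familiar way to find stable states is to minimize the energy among states with prescribed winding numbers, as on the circle \cite{DFG}. The difficulty is that the minimizer may have an antipodal edge. We allow the constraint on such an edge to be dropped at a price, and we minimize over the set of dropped constraints as well.

Let $\theta^0$ have no antipodal edge in $K$. For $F\subseteq K$, put
\begin{equation*}
\Omega_K(F):=\Bigl\{\theta\in\mathbb{R}^n:\ \cos\frac{\theta_i^0-\theta_j^0}{2}\,\cos\frac{\theta_i-\theta_j}{2}\ge0\ \text{ for all }ij\in K\setminus F\Bigr\}.
\end{equation*}
This set is closed, is $4\pi$-periodic in each coordinate, contains $\theta^0$, and grows with $F$. If $\theta\in\Omega_K(F)$ has no antipodal edge in $K\setminus F$, then $\theta$ is an interior point of $\Omega_K(F)$, and
\begin{equation}\label{eq:keep}
\nu_{K\setminus F}(\theta)=\nu_{K\setminus F}(\theta^0)\ge\nu_K(\theta^0)-|F|.
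\end{equation}

\begin{proposition}\label{prop:delete}
Let $K\subseteq G$ have maximum degree at most $\Delta$, let $b\in[1,\Delta]$ be an integer, and let $\theta^0$ have no antipodal edge in $K$. There is a set $D\subseteq K$ of maximum degree at most $b$ such that $H=G\setminus D$ has the same components as $G$, and $E_H$ has a local minimum $\theta$ with
\begin{equation*}
E_H(\theta)\le E_G(\theta^0),\qquad \nu_H(\theta)\ge\nu_K(\theta^0)-\frac{3\Delta}{b}E_G(\theta^0).
\end{equation*}
\end{proposition}

\begin{proof}
Call $D\subseteq K$ admissible if its maximum degree is at most $b$. Let $F(D)$ consist of $D$ and of all edges of $K$ that meet a vertex of degree $b$ in $D$. Then $F(D)$ grows with $D$, and
\begin{equation*}
|F(D)|\le|D|+\frac{2|D|}{b}\Delta\le\frac{3\Delta}{b}|D|.
\end{equation*}
Among admissible $D$ and $\theta\in\Omega_K(F(D))$, choose a pair minimizing
\begin{equation*}
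E_{G\setminus D}(\theta)+|D|.
\end{equation*}
The minimum exists by compactness, and the pair $(\emptyset,\theta^0)$ shows that it is at most $E_G(\theta^0)$. Write $F=F(D)$.

Suppose that $ij\in K\setminus F$ is antipodal for $\theta$. Both endpoints have degree less than $b$ in $D$, so $D'=D\cup\{ij\}$ is admissible, and $\theta\in\Omega_K(F(D'))$. Passing to $D'$ lowers the energy by $2$ and raises $|D|$ by $1$, which contradicts minimality. Hence $\theta$ is interior to $\Omega_K(F)$ and is a local minimum of $E_{G\setminus D}$. The two bounds follow from \eqref{eq:keep}, since $|D|\le E_G(\theta^0)$ and $K\setminus F\subseteq G\setminus D$.

It remains to restore the components. If an edge of $D$ joins two components of $G\setminus D$, rotate the phases of one of them until the endpoints agree, and put the edge back. The new term of the energy is nonnegative and vanishes at the rotated state. That state is therefore a local minimum with the same energy, and $\nu_{K\setminus F}$ is unchanged. Repeat until no such edge is left.
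\end{proof}

We now keep the graph and change the coupling. For $0<\varepsilon\le1$ and $\beta\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi_{\varepsilon,\beta}(t):=1-\cos t+\varepsilon\bigl(\chi(0)-\chi(t)\bigr),\qquad \chi(t):=\sqrt{\cos^2(t/2)+\beta^2}.
\end{equation}
Since $\chi(0)-\chi(t)=\sin^2(t/2)/(\chi(0)+\chi(t))$, we have
\begin{equation}\label{eq:compare}
1-\cos t\le\Phi_{\varepsilon,\beta}(t)\le\tfrac32(1-\cos t).
\end{equation}
The function $\chi$ is the supremum of $a_1\cos(t/2)+a_2\beta$ over unit vectors $(a_1,a_2)$, so $\chi(t)+t^2/8$ is convex. For $\beta>0$ the potential is analytic, its derivative is $(1+\varepsilon/(4\chi(t)))\sin t$, and
\begin{equation}\label{eq:close}
|\Phi_{\varepsilon,\beta}'(t)-\sin t|\le\frac\varepsilon2\Bigl|\sin\frac t2\Bigr|,\qquad \Phi_{\varepsilon,\beta}''(t)\le\cos t+\frac\varepsilon4.
\end{equation}
For $\beta=0$ the coupling function is $\sin t+\frac\varepsilon2\sin\frac t2$ on $(-\pi,\pi)$.

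\begin{proposition}\label{prop:coupling}
Let $G$ have maximum degree at most $\Delta$, and let $\theta^0$ have no antipodal edge in $G$. Let $\Phi=\Phi_{\varepsilon,\beta}$ with $0\le\beta\le\varepsilon/(128\Delta)$. Then $E_G^\Phi$ has a local minimum $\theta$ with
\begin{equation*}
E_G(\theta)\le\tfrac32E_G(\theta^0),\qquad \nu_G(\theta)\ge\nu_G(\theta^0)-\frac{300\Delta}{\varepsilon^2}E_G(\theta^0).
\end{equation*}
\end{proposition}

\begin{proof}
We first bound the second difference $\Phi(t+h)+\Phi(t-h)-2\Phi(t)$. By the convexity of $\chi(t)+t^2/8$, it is always at most $2h^2$. Let $a$ be the distance from $t$ to $\pi+2\pi\mathbb{Z}$. If $a\le h\le1$, then $2\chi(t)\le a+2\beta$ and
\begin{equation*}
\chi(t+h)+\chi(t-h)\ge\sin\frac{h+a}2+\sin\frac{h-a}2=2\sin\frac h2\cos\frac a2\ge\sin h\ge h-h^2.
\end{equation*}
In this case we obtain the better bound
\begin{equation}\label{eq:kink}
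\Phi(t+h)+\Phi(t-h)-2\Phi(t)\le2h^2-\varepsilon(h-a)+2\varepsilon\beta.
\end{equation}

Put $\kappa=\varepsilon^2/(200\Delta)$. Choose $F\subseteq G$ and $\theta\in\Omega_G(F)$ minimizing $E_G^\Phi(\theta)+\kappa|F|$. By \eqref{eq:compare}, the minimum is at most $\frac32E_G(\theta^0)$. In view of \eqref{eq:keep}, it suffices to show that $\theta$ has no antipodal edge.

Suppose that a vertex $i$ lies on an antipodal edge. For each neighbour $j$ of $i$, let $a_j$ be the distance from $\theta_i-\theta_j$ to $\pi+2\pi\mathbb{Z}$. For $h\ge0$ set
\begin{equation*}
Q(h):=\sum_j\max(h-a_j,0),\qquad N(h):=\#\{j:a_j\le h\}\ge1.
\end{equation*}
Since $Q(h)\le\Delta h$, the function $\varepsilon Q(h)-4\Delta h^2$ attains its maximum over $[0,\infty)$ at some $h\le\varepsilon/4$. There its value is nonnegative and its right derivative is nonpositive, that is,
\begin{equation*}
\varepsilon Q(h)\ge4\Delta h^2,\qquad \varepsilon N(h)\le8\Delta h.
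\end{equation*}
Write $N=N(h)$. By the two bounds on the second difference, one of the moves $\theta_i\mapsto\theta_i\pm h$ changes $E_G^\Phi$ by at most
\begin{equation*}
\Delta h^2-\frac\varepsilon2Q(h)+\varepsilon\beta N\le-\Delta h^2+\varepsilon\beta N\le-\frac{\varepsilon^2N^2}{64\Delta}+\frac{\varepsilon^2N}{128\Delta}<-\kappa N.
\end{equation*}
The move can violate only the constraints on the $N$ edges with $a_j\le h$. Adding these edges to $F$ costs at most $\kappa N$, which contradicts minimality.
\end{proof}

\section{The Vortex on the Random Geometric Graph}\label{sec:vortex}

\begin{definition}[Random Geometric Graph and Vortex]
Let $d\ge3$ and $0<p<1/2$, and let $r\in(0,\pi/2)$ be the radius of a cap of measure $p$. Given independent points $X_1,\ldots,X_n$ with law $\mu$, the graph $G(n,p,d)$ joins $i\ne j$ when $\dist(X_i,X_j)\le r$. Let $\vartheta(y)\in[0,2\pi)$ be the argument of $y_1+\ii y_2$. The vortex is the state $\theta^0_i:=\vartheta(X_i)$.
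\end{definition}

Almost surely the vortex is well defined and has no antipodal edge. Our bounds are expressed through
\begin{equation*}
\lambda:=\frac{\log(1/p)}{d-1},\qquad \gamma:=\lambda^2e^{-\lambda}.
\end{equation*}

\begin{theorem}(Main Result - First Part)\label{thm:first}
There are absolute constants $c,C>0$ with the following property. Let $G\sim G(n,p,d)$, where $3\le d\le c\log(1/p)$ and $np\ge C\log n$, and let $\varepsilon\in(0,1)$. With high probability:
\begin{enumerate}
\item[(a)] There is $D\subseteq G$ of maximum degree at most $\lceil C\gamma np\rceil$ such that $G\setminus D$ has the same components as $G$ and $E_{G\setminus D}$ has a spurious minimum.
\item[(b)] If $\varepsilon^2\ge C\gamma np$, then $E_G^\Phi$ has a spurious minimum for $\Phi=\Phi_{\varepsilon,\beta}$ and every $0\le\beta\le\varepsilon/(256np)$.
\item[(c)] If $\varepsilon\ge C\gamma$ and $\varepsilon np\ge C\log n$, let $G^-$ be the graph $G(n,(1-\varepsilon)p,d)$ on the same points. There is a graph $H$ with $G^-\subseteq H\subseteq G$, with the same components as $G$, such that $E_H$ has a spurious minimum.
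\end{enumerate}
The minima in (a) and (b) have at least $cn/\lambda^3$ phases outside every open half-circle.
\end{theorem}

The last assertion shows that these minima involve many oscillators. Part (c) is motivated by the first proof in \cite{ABI}, which places $G$ between two Erd\H{o}s--R\'enyi graphs of nearly equal densities. It shows that, in low dimension, lying between two geometric graphs of nearly equal densities does not imply synchronization.

We begin by relating $r$ to $p$. We have $p=\int_0^r\sin^{d-2}\rho\,d\rho\big/\int_0^\pi\sin^{d-2}\rho\,d\rho$, and therefore
\begin{equation}\label{eq:cap}
\frac{\sin^{d-1}r}{2(d-1)}\le p\le\frac{\sin^{d-1}r}{2}.
\end{equation}
For the lower bound, insert a factor $\cos\rho$ in the numerator and bound the denominator by $2$. For the upper bound, substitute $\sin\rho=t\sin r$ and compare with the case $r=\pi/2$. Since $2(d-1)\le2^{d-1}$, it follows that
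\begin{equation}\label{eq:radius}
e^{-\lambda}\le r\le\pi e^{-\lambda},\qquad r^2\ge2p.
\end{equation}

The first lemma is the classical logarithmic estimate for the energy of a vortex \cite{BBH}, with a constant independent of the dimension.

\begin{lemma}\label{lem:energy}
If $r$ is below a small absolute constant and $np\to\infty$, then with high probability $E_G(\theta^0)\le3n^2pr^2\log(1/r)$.
\end{lemma}

\begin{proof}
A uniformly random pair at distance $\rho\le r$ has the form $Y$ and $Z=Y\cos\rho+V\sin\rho$, where $V$ is a uniform unit vector orthogonal to $Y$. Put $\zeta=Y_1+\ii Y_2$ and $\zeta'=V_1+\ii V_2$. The inequality $\bigl|w/|w|-w'/|w'|\bigr|\le2|w-w'|/|w|$, with $w=\zeta\cos\rho$ and $w'=w+\zeta'\sin\rho$, gives
\begin{equation*}
1-\cos(\vartheta(Y)-\vartheta(Z))\le\min\bigl(2,\ 2t^2|\zeta'|^2/|\zeta|^2\bigr),\qquad t:=\tan r.
\end{equation*}
We have $\Ex[|\zeta'|^2\mid Y]\le2/(d-1)$. The distribution function of $|\zeta|^2$ is $1-(1-s)^{(d-2)/2}\le(d-1)s/2$, so $(d-1)|\zeta|^2/2$ stochastically dominates a uniform variable on $[0,1]$. The expectation of the left side is thus at most
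\begin{equation*}
\int_0^1\min(2,2t^2/s)\,ds=2t^2\bigl(1+2\log(1/t)\bigr)\le5r^2\log(1/r).
\end{equation*}

Let $M=n^2pr^2\log(1/r)$, and write $E_G(\theta^0)=\sum_{i<j}h_{ij}$, where $0\le h_{ij}\le2$ and $h_{ij}=0$ for $ij\notin G$. Then $\Ex h_{12}\le5M/n^2$, so the mean of the sum is at most $5M/2$. Terms with disjoint indices are independent, and $\Ex h_{12}h_{13}\le2p\,\Ex h_{12}$. Hence the variance is at most $(n^2+2n^3p)\Ex h_{12}\le15npM$. By Chebyshev's inequality the sum exceeds $3M$ with probability at most $60/(nr^2)$, which tends to zero by \eqref{eq:radius}.
\end{proof}

The main technical step is the lower bound on the unwinding number. We state it for shells, in order to cover part (c).

\begin{lemma}\label{lem:unwind}
There are absolute constants $c,C,r_0>0$ with the following property. Let $d\ge3$ and $0\le r'<r\le r_0$. Let $K$ join $i$ and $j$ when $r'<\dist(X_i,X_j)\le r$, and let $q$ be the probability of this event. If $nq\ge C\log n$, then with high probability
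\begin{equation*}
\nu_K(\theta^0)\ge c\,n^2q\,\frac{r}{\log(1/r)}.
\end{equation*}
\end{lemma}

The usual passage to the continuum, through a partition into small cells, requires a degree exponential in $d$. We show instead that there are few labellings $x$ to consider. A union bound, as in the Occam's razor argument of learning theory \cite{BEHW}, then replaces the two endpoints of an edge by arbitrary points of the sphere, one endpoint at a time.

\begin{proof}
Write $y\sim z$ if $r'<\dist(y,z)\le r$, and let $\sigma(y,z)$ be the sign of $\cos((\vartheta(y)-\vartheta(z))/2)$. Two points $y\sim z$ with labels in $\{\pm1\}$ \emph{conflict} if the product of the labels differs from $\sigma(y,z)$. Thus $\nu_K(\theta^0)$ is the least number of conflicting edges in a labelling of the sample.

Fix disjoint sets $U_1,U_2,U_3\subseteq[n]$ of size $m=\lfloor n/3\rfloor$, and put
\begin{equation*}
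k:=mq,\qquad\alpha:=10^{-5},\qquad\varphi:=\frac{\alpha r}{100\log(1/r)}.
\end{equation*}
By \eqref{eq:radius} we have $nr^2\ge nq\ge\log n$. We show that with high probability every labelling has more than $\varphi km$ conflicts.

\medskip\noindent\emph{Step 1: the continuum.} Let $(Y,Z)$ have law $\mu\otimes\mu$ conditioned on $Y\sim Z$. We claim that all measurable $f,g:\Sd\to\{\pm1\}$ satisfy
\begin{equation}\label{eq:continuum}
\p\bigl(g(Y)f(Z)\ne\sigma(Y,Z)\bigr)\ge\frac r{8\pi}.
\end{equation}
The proof averages over rotations, and uses Borsuk's observation that an odd map of the circle has odd degree.

Condition on $\dist(Y,Z)=\rho$, and let $L=\lceil\pi/(2\rho)\rceil\le\pi/\rho$. Place points $y^0,y^2,\ldots,y^{2L}=-y^0$ along half of a great circle, at equal spacing $\pi/L\le2\rho$. Between each two consecutive ones insert a point at distance exactly $\rho$ from both. This is possible because $d\ge3$: move from their midpoint in a direction orthogonal to the great circle. Setting $y^{t+2L}=-y^t$ gives a closed polygon with $4L$ sides of length $\rho$. Apply a uniformly random rotation to it.

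Almost surely we can write $\vartheta(y^{t+1})-\vartheta(y^t)=\omega_t+2\pi w_t$ with $|\omega_t|<\pi$ and $w_t\in\mathbb{Z}$, and then $\sigma(y^t,y^{t+1})=(-1)^{w_t}$. The first $2L$ of the $\omega_t$ add up to an odd multiple of $\pi$, and $\omega_{t+2L}=\omega_t$. Hence $\sum_tw_t=-\frac1{2\pi}\sum_t\omega_t$ is odd, and the product of $\sigma$ around the polygon is $-1$. If we label the even vertices by $g$ and the odd vertices by $f$, at least one side must conflict. Each side is a uniformly random pair at distance $\rho$, so the conditional probability of conflict is at least $1/(4L)\ge\rho/(4\pi)$. The density of $\rho$ is increasing on $(r',r]$, so $\Ex\rho\ge r/2$. This proves \eqref{eq:continuum}.

\medskip\noindent\emph{Step 2: few labellings have few conflicts.} For $U=U_1$ and for $U=U_1\cup U_2$, let $\mathcal X(U)$ be the set of $x\in\{\pm1\}^U$ with at most $\varphi km$ conflicting edges inside $U$. We claim that with high probability
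\begin{equation}\label{eq:count}
|\mathcal X(U)|\le e^{\alpha rm}.
\end{equation}

Let $T(y)=\sqrt{d-1}\,y_1/\sqrt{1-y_1^2}$, and call $y$ \emph{polar} if $T(y)>1/(2r)$. Under $\mu$, the variable $T$ has Student's distribution with $d-1$ degrees of freedom, and $\mu(T>s)\le3/(2s^2)$ for $s>0$. Indeed, for $d\ge4$ it is symmetric with variance at most $3$, and for $d=3$ the tail equals $\frac12(1-s/\sqrt{2+s^2})$. So the polar set has measure at most $6r^2$. By Chernoff's inequality, with high probability it contains at most $12r^2n$ sample points.

Say that $z$ is \emph{higher} than $y$ if $z_1>y_1$. Let $y$ be non-polar, and let $Z=y\cos\rho+V\sin\rho$ be a uniformly random point with $Z\sim y$. Then $V_1=\xi\sqrt{1-y_1^2}$, where $\xi$ is a coordinate of a uniform point of $\mathbb{S}^{d-2}$. The point $Z$ is higher than $y$ exactly when
\begin{equation*}
\sqrt{d-1}\,\xi>T(y)\tan(\rho/2),
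\end{equation*}
and the right side is at most $1/2$. We have $\Ex\xi^2=1/(d-1)$ and $\Ex\xi^4\le3/(d-1)^2$. By symmetry and the Paley--Zygmund inequality, $Z$ is higher with probability at least $3/32$. Chernoff's inequality and a union bound now show that, with high probability, every non-polar vertex of $U$ has at least $\lceil k/30\rceil$ higher neighbours in $U$.

For $1\le j\le\lceil k/30\rceil$, let $\mathcal T_j$ be the forest that joins each non-polar vertex of $U$ to its $j$-th higher neighbour in $U$, in order of index. These forests are edge-disjoint. So, for each $x\in\mathcal X(U)$, some $\mathcal T_j$ contains at most $30\varphi m$ conflicting edges. Record this $j$, the labels of the polar vertices, and the lower endpoints of the conflicting edges of $\mathcal T_j$. These data determine $x$, as one sees by going through the vertices from highest to lowest. Since $|U|\le2m$, there are at most $(2e/(30\varphi))^{30\varphi m}$ choices for the set of lower endpoints. Hence
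\begin{equation*}
\log|\mathcal X(U)|\le\log n+12r^2n+30\varphi m\log(1/\varphi).
\end{equation*}
If $r_0$ is small, then $\log(1/\varphi)\le2\log(1/r)$, and the right side is at most $13r^2n+0.6\,\alpha rm\le\alpha rm$. This proves \eqref{eq:count}.

\medskip\noindent\emph{Step 3: two families of test functions.} Let $t\in\{2,3\}$. Consider a family of at most $e^{\alpha rm}$ measurable functions $\ell:\Sd\to[0,1]$, determined by the points outside $U_t$. Conditionally on those points, with probability at least $1-e^{-\alpha rm}$, every member satisfies
\begin{equation}\label{eq:occam}
\int\ell\,d\mu\le\max\Bigl(16\alpha r,\ \frac2m\sum_{j\in U_t}\ell(X_j)\Bigr).
\end{equation}
Indeed, by Chernoff's inequality, a function with mean above $16\alpha r$ violates \eqref{eq:occam} with probability at most $e^{-2\alpha rm}$.

Call $z\in\Sd$ \emph{regular} if each of $U_1$ and $U_2$ has between $k/2$ and $2k$ indices $i$ with $X_i\sim z$. If $C$ is large, a fixed $z$ is irregular with probability at most $n^{-3}$. By Markov's inequality, with high probability the irregular set has measure at most $n^{-2}$.

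For a labelling $x$, for $t\in\{1,2\}$ and for $a\in\{\pm1\}$, let $N_t(z,a)$ be the number of vertices of $U_t$ that conflict with the point $z$ labelled $a$. Let $f_x(z)$ be the label that minimizes $N_1(z,\cdot)$, with ties resolved as $+1$. Define
\begin{align*}
\ell_x(z)&:=\frac{\mathbf 1\{z\text{ regular}\}}{2k}\min_{a=\pm1}\bigl(N_1(z,a)+N_2(z,a)\bigr),\\
\ell'_x(y)&:=\frac1q\min_{a=\pm1}\mu\bigl\{z\sim y:\ af_x(z)\ne\sigma(y,z)\bigr\}.
\end{align*}
Both functions take values in $[0,1]$. The first depends only on the points and labels of $U_1\cup U_2$, and the second only on those of $U_1$. By \eqref{eq:count}, with high probability \eqref{eq:occam} holds with $t=3$ for all $\ell_x$ with $x\in\mathcal X(U_1\cup U_2)$, and with $t=2$ for all $\ell'_x$ with $x\in\mathcal X(U_1)$.

\medskip\noindent\emph{Step 4: conclusion.} Assume all of the above events, and suppose that $x\in\{\pm1\}^n$ has at most $\varphi km$ conflicts. Its restrictions belong to $\mathcal X(U_1)$ and $\mathcal X(U_1\cup U_2)$. Taking $a=x_j$ at $z=X_j$ shows that $\sum_{j\in U_3}\ell_x(X_j)\le\varphi m/2$. By \eqref{eq:occam}, $\int\ell_x\,d\mu\le16\alpha r$.

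We claim that $N_2(z,f_x(z))\le16k\,\ell_x(z)$ for every regular $z$. This is clear if $f_x(z)$ attains the minimum defining $\ell_x(z)$. Otherwise $-f_x(z)$ attains it. That label conflicts with at least half of the neighbours of $z$ in $U_1$, hence with at least $k/4$ of them. Then $\ell_x(z)\ge1/8$, while $N_2(z,f_x(z))\le2k$, and the claim holds again.

Taking $a=x_j$ in the definition of $\ell'_x(X_j)$, we obtain
\begin{equation*}
\sum_{j\in U_2}\ell'_x(X_j)\le\frac1q\int N_2(z,f_x(z))\,d\mu(z)\le\frac{256\alpha rk+mn^{-2}}{q}\le257\alpha rm.
\end{equation*}
By \eqref{eq:occam}, $\int\ell'_x\,d\mu\le514\alpha r<r/(8\pi)$. But this integral is the left side of \eqref{eq:continuum} when $f=f_x$ and $g(y)$ is the minimizing label in $\ell'_x(y)$. This is a contradiction.
\end{proof}

\noindent We can now combine the two lemmas with the deterministic results.

\begin{proof}[Proof of Theorem \ref{thm:first}]
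If $c$ is small then $\lambda$ is large, so $r$ and $\gamma$ are small by \eqref{eq:radius}. With high probability $G$ has maximum degree at most $\Delta=2np$. Put $E_0=E_G(\theta^0)$ and $\nu_0=\nu_G(\theta^0)$. Lemma \ref{lem:energy}, Lemma \ref{lem:unwind} with $r'=0$, and \eqref{eq:radius} show that, with high probability, $\nu_0>0$ and
\begin{equation*}
E_0/\nu_0\le C_0\,r\log^2(1/r)\le C_1\gamma
\end{equation*}
for absolute constants $C_0,C_1$.

For (a), apply Proposition \ref{prop:delete} with $K=G$ and $b=\lceil12C_1\gamma np\rceil\le\Delta$. For (b), apply Proposition \ref{prop:coupling}, taking $C\ge1200C_1$. In both cases we obtain a local minimum with unwinding number at least $\nu_0/2$ and Kuramoto energy at most $3E_0/2$. By Lemma \ref{lem:half} and \eqref{eq:compare}, it is spurious. The same lemma shows that the number of phases outside any open half-circle is at least
\begin{equation*}
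\frac{\nu_0^2}{3\Delta E_0}\ge\frac{cn}{\log^3(1/r)}\ge\frac{cn}{\lambda^3}.
\end{equation*}

For (c), let $K=G\setminus G^-$. Lemma \ref{lem:unwind} with $q=\varepsilon p$ gives $E_0/\nu_K(\theta^0)\le C_1\gamma/\varepsilon\le1/6$. Proposition \ref{prop:delete} with $b=\Delta=n$ then gives the graph $H$ and a local minimum with positive unwinding number, which is spurious.
\end{proof}

\section{Robustness when $d$ is at least logarithmic}\label{sec:robust}

It remains to check that these perturbations are harmless in higher dimension.

\begin{theorem}(Main Result - Second Part)\label{thm:second}
There are absolute constants $c,C>0$ with the following property. Let $G\sim G(n,p,d)$, where $p\le c$, $np\ge C\log n$ and $d\ge C\log(1/p)$. With high probability, every local minimum of $E_H^\Phi$ is constant modulo $2\pi$, simultaneously for all graphs $H$ that differ from $G$ in at most $cnp$ edges at each vertex and all even $2\pi$-periodic $\Phi\in C^2$ that satisfy
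\begin{equation}\label{eq:class}
|\Phi'(t)-\sin t|\le\delta|\sin(t/2)|,\qquad\Phi''(t)\le\cos t+\delta\qquad(t\in\mathbb{R})
\end{equation}
with $\delta=c$.
\end{theorem}

\noindent The probabilistic input is the following bound.

\begin{proposition}[Fernandez and Zhu {\cite[Section 2.1]{FZ}}]\label{prop:FZ}
There are constants $C,p_0>0$ such that, if $d\ge3$, $p\le p_0$ and $np\ge C\log n$, then with probability at least $1-1/n$ the adjacency matrix $A$ of $G(n,p,d)$ satisfies
\begin{equation*}
\|A-\Ex A\|\le C\bigl(\sqrt{np\log n}+np\cos r\bigr).
\end{equation*}
\end{proposition}

For the sine coupling the next lemma is known with better constants \cite{ABKSST,McRae}. We include a proof, using the test vectors of Ling, Xu and Bandeira \cite{LXB}, to cover the potentials in \eqref{eq:class}.

\begin{lemma}\label{lem:expander}
There is an absolute constant $\delta>0$ such that, if $\|L_H-p(nI_n-J_n)\|\le\delta np$ and $\Phi$ is an even $2\pi$-periodic $C^2$ function satisfying \eqref{eq:class}, then every local minimum of $E_H^\Phi$ is constant modulo $2\pi$.
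\end{lemma}

\begin{proof}
Write $\av$ for the average over $[n]$, and use the real inner product on $\mathbb{C}$. Let $\theta$ be a local minimum and $u=e^{\ii\theta}$, rotated so that $R:=\av u\ge0$. Put $v=1-R^2$ and $a=\av\sin^2\theta$. For $f,g\in\mathbb{C}^n$, let
\begin{equation*}
B(f,g):=\frac1{n^2p}\sum_{ij\in H}\langle f_i-f_j,g_i-g_j\rangle,\qquad\Cov(f,g):=\av\langle f,g\rangle-\langle\av f,\av g\rangle.
\end{equation*}
Both forms vanish on constants, so they differ by at most $\delta\sqrt{\Cov(f,f)\Cov(g,g)}$. Every vector used below is an $O(1)$-Lipschitz function of $u$, applied coordinatewise, and $\Cov(u,u)=v$. For such vectors $B(f,g)=\Cov(f,g)+O(\delta v)$.

For real $\psi\in\mathbb{R}^n$ we have the identities
\begin{align*}
\sin(\theta_i-\theta_j)(\psi_i-\psi_j)&=\langle u_i-u_j,\ \ii\psi_iu_i-\ii\psi_ju_j\rangle,\\
\cos(\theta_i-\theta_j)(\psi_i-\psi_j)^2&=|\psi_iu_i-\psi_ju_j|^2-\langle u_i-u_j,\ \psi_i^2u_i-\psi_j^2u_j\rangle.
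\end{align*}
Take $\psi=\sin\theta$ or $\psi=\cos\theta$, so that $|\psi_i-\psi_j|\le|u_i-u_j|$. The first and second order conditions in the direction $\psi$, together with \eqref{eq:class}, give
\begin{equation*}
B(u,\ii\psi u)=O(\delta v),\qquad B(\psi u,\psi u)-B(u,\psi^2u)\ge-O(\delta v).
\end{equation*}
Replace $B$ by $\Cov$. For $\psi=\sin\theta$ the first relation becomes $Ra=O(\delta v)$. The second becomes
\begin{equation*}
|\av(\psi u)|^2\le R\av(\psi^2\cos\theta)+O(\delta v).
\end{equation*}
For $\psi=\sin\theta$ this yields $a^2\le Ra+O(\delta v)=O(\delta)$. For $\psi=\cos\theta$ it yields $(1-a)^2\le R^2+Ra+O(\delta v)=R^2+O(\delta v)$. If $\delta$ is small, these two bounds force $R\ge1/2$, and hence $a=O(\delta v)$. Then $v=1-R^2\le2a+O(\delta v)=O(\delta v)$, so $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
Let $\delta$ be the constant of Lemma \ref{lem:expander}. By \eqref{eq:cap}, $\cos^2r\le2\log(1/p)/(d-1)$. With high probability every degree is within $O(\sqrt{np\log n})$ of its mean, and $\Ex L_G=p(nI_n-J_n)$. For $C$ large, Proposition \ref{prop:FZ} therefore gives $\|L_G-p(nI_n-J_n)\|\le\delta np/2$. Since $\|L_H-L_G\|\le2cnp$, Lemma \ref{lem:expander} applies when $c\le\min(p_0,\delta/4)$.
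\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
In part 1 we have $\lambda\to\infty$, so $\gamma\to0$ and Theorem \ref{thm:first}(a) applies. In part 2 we have $\lambda\ge(1+\eta)\log(np)$, so for large $n$
\begin{equation*}
\gamma np\le4(np)^{-\eta}\log^2(np).
\end{equation*}
Hence $\lceil C\gamma np\rceil=1$ for large $n$, and $D$ is a matching. Theorem \ref{thm:first}(b) applies to the potential \eqref{eq:Phi} with $\varepsilon=(np)^{-\eta/3}$ and $\beta=\varepsilon/(256np)$, which has the stated properties by \eqref{eq:close} and the formula for its derivative. Part 3 follows from Theorem \ref{thm:second} and \eqref{eq:close}.
\end{proof}

\end{document}
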